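\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharing the Burden of Exploration\\under Arbitrary Hidden Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when $n$ players with different, unknown tastes can share the cost of exploring $k$ arms. Each player has a hidden context, each arm has a hidden feature, and mean rewards are given by an arbitrary known function $f$ of the two. We show that the answer is governed by one combinatorial parameter, the star number $S$ of $f$. If contexts and features have $h$-bit descriptions, then the players can achieve average regret $\tO\big(S^4h\sqrt{T(1+k/n)}\big)$ in $T$ rounds. Thus the number of arms essentially stops mattering once there are as many players as arms. The bound needs no linearity, low rank, or diversity, and each player may have her own menu of arms and her own prices. Conversely, if every taste has an opposite, then regret of order $\sqrt{ST}$, up to a logarithm, is unavoidable at some horizon, even when one side is revealed. For such models, hiding both the contexts and the features is only polynomially worse than hiding one side at a time.

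Our main tool is a container lemma for the errors of a predictor. Without noise, it lets us predict the labels of all but linearly many edges of any bipartite graph from a nearly linear number of probes, provided $S$ and $h$ are small. As a consequence, generalized sorting can be done with $\tO(n)$ comparisons on every graph. The best earlier bound that we know is $\tO(n^{3/2})$.
\end{abstract}

\section{Introduction}

A city has more restaurants than any diner can try. Review sites rest on the hope that this does not matter, because each diner can try a few and learn about the rest from everyone else. When all diners have the same taste, it is clear how to divide the work. When tastes differ, a review is useful only to a reader who can relate the reviewer's taste to her own.

Jung, Kannan, and Lutz~\cite{JKL} studied this situation as a multi-armed bandit with many players. In their contextual model, each player has a fixed context vector, and her mean reward from an arm is linear in that vector. They showed that a free rider who knows the other players' contexts can achieve constant regret if the others explore enough. They also showed that this fails when the contexts are hidden. Since real tastes are hidden, everyone must explore to some extent. The basic question is then \emph{how much}: must a player's share of the burden grow with the number of arms?

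We answer this question without assuming linearity. Player $p$ has a hidden context $u_p$, arm $i$ has a hidden feature $v_i$, and her mean reward from that arm is $f(u_p,v_i)$, adjusted by a known price. There is an evident obstacle to sharing. Suppose that there are $s$ contexts and $s$ features such that the $j$th context reacts unusually to the $j$th feature, and all other pairs are unremarkable. Then a player may have to try about $s$ arms, whatever the others do. Such a configuration is called a \emph{star}. Our main result says that large stars are the only obstacle.

This does not follow from general results on structured bandits, which treat the whole $n\times k$ reward matrix as one hypothesis. Already for $f(u,v)=uv$ on $\{0,1\}$, every matrix with a single nonzero entry is possible, so the class of reward matrices has a star of size $nk$. We show that when $f$ itself has only small stars, such exceptional entries can stay hidden from only a few players.

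\paragraph{Our results:}
Below, $S$ is the star number of $f$, and $h$ is the description length of a context and a feature. Both are defined in Section~\ref{sec:prelims}.
\begin{itemize}
\item For every $f$, every population, and all menus and prices, the players can achieve average regret $\tO\big(S^4h\sqrt{T(1+k/n)}\big)$ (Theorem~\ref{thm:regret} and Corollary~\ref{cor:sqrt}). This covers linear and generalized linear models, and all models with small eluder dimension in each argument. It also covers monotone models, whose rank and eluder dimension can be as large as the matrix.

\item If every context has an opposite, then stars force regret of order $\sqrt{ST}$, up to a logarithm (Theorem~\ref{thm:lower}). So for these models, low regret with both sides hidden is polynomially equivalent to low regret with either side hidden (Corollary~\ref{cor:equiv}).

\item Our protocol also bounds the regret of every minority of the players. The trade-off it achieves between the average player and the worst-off minority is optimal up to logarithms, already for two-dimensional linear models (Theorem~\ref{thm:minority}).

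\item Without noise, $\Lambda(n+k)\cdot\mathrm{poly}(S,h)$ probes suffice to predict all but $k/\Lambda$ of any prescribed set of entries, probing only inside that set (Theorem~\ref{thm:reconstruct}). Hence generalized sorting needs only $O(n\log^{14}n)$ comparisons (Corollary~\ref{cor:sorting}).
\end{itemize}
These results concern regret and numbers of probes. Our algorithms take exponential time, they assume that the players follow the protocol, and we have not optimized the exponents.

\paragraph{Related work:}
Interactive collaborative filtering was studied by Drineas, Kerenidis, and Raghavan~\cite{DKR}, Awerbuch et al.~\cite{APPT}, and Alon et al.~\cite{AAAP}, for populations that contain large groups with nearly identical tastes. For players who fall into a few clusters, $\sqrt T$ regret was obtained by Pal et al.~\cite{PSSJ} and Lee et al.~\cite{Lee}; see also Lu and Zhang~\cite{LuZhang}. Like Lee et al., we explore at many levels of accuracy. For incoherent low-rank matrices, Jain and Pal~\cite{JainPal} obtained per-player regret of order $T^{2/3}$, improved to $\sqrt T$ in rank one, and Baby and Pal~\cite{BabyPal} treated higher rank under a separability condition. With randomly arriving players and homogeneous matrices, the bound of Jedra et al.~\cite{Jedra} amounts to $n^{1/4}\sqrt T$ per player when $n=k$. They leave open whether the factor $n^{1/4}$ can be removed. In the synchronous model of~\cite{JKL,JainPal}, the linear case of our theorem removes it. The distribution of exploration costs among groups is studied by Raghavan et al.~\cite{RSVW} and Baek and Farias~\cite{BaekFarias}.

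The star number was introduced by Hanneke and Yang~\cite{HannekeYang} to characterize the active learning of a single classifier. Our definition combines its version with an arbitrary center~\cite{Hanneke} and its scale-sensitive version~\cite{FRSX}. Our container lemma is modeled on the fingerprint method of Kleitman and Winston~\cite{KW} for counting independent sets. We also use Occam's razor~\cite{Occam}, multiplicative weights~\cite{LW}, isolation by random subsampling~\cite{VV}, and nested edge sampling~\cite{KKT,KN}.

Generalized sorting was introduced by Huang, Kannan, and Khanna~\cite{HKK}, who used $\tO(n^{3/2})$ comparisons. Kuszmaul and Narayanan~\cite{KN} obtained $\tO(\sqrt{mn})$ on graphs with $m$ edges and a nearly linear bound on random graphs. We know of no earlier nearly linear bound for all graphs.

\section{Preliminaries}\label{sec:prelims}

\subsection*{Hidden Preference Model}
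A \emph{model} is a known function $f:U\times V\to[-1,1]$, where $U$ is a finite set of \emph{contexts} and $V$ is a finite set of \emph{features}. Player $p\in[n]$ has a hidden context $u_p$, and arm $i\in[k]$ has a hidden feature $v_i$. Player $p$ also has a known nonempty \emph{menu} $A_p\subseteq[k]$ and known \emph{offsets} $b_{p,i}\in[-2,2]$, which may represent prices or distances. In each round, every player pulls an arm from her menu and receives an independent $1$-sub-Gaussian reward with mean
\[\mu_{p,i}=f(u_p,v_i)+b_{p,i}\in[-3,3]\,.\]
Our upper bound allows an error of $T^{-1/2}$ in this equation, so infinite sets $U$ and $V$ may be replaced by nets. Our lower bounds use standard Gaussian noise.

A \emph{protocol} chooses each round's pulls from the history of all actions and rewards, using shared randomness and knowledge of the horizon $T$. Let $N_{p,i}$ be the number of times $p$ pulls $i$, and let $\mu_p^*=\max_{i\in A_p}\mu_{p,i}$. The \emph{regret} of $p$ is $R_p^T=\sum_i(\mu^*_p-\mu_{p,i})\E[N_{p,i}]$, and the \emph{average regret} is $\frac1n\sum_pR_p^T$. We write $h=\ln(3nk|U||V|)$. The notation $\tO$ hides factors polylogarithmic in $nkT$.

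\subsection*{Stars}
Real functions $\phi_1,\ldots,\phi_s$ on a common domain form a \emph{$(\delta,\omega)$-star} of size $s$ if there are points $z_1,\ldots,z_s$ and real \emph{centers} $c_1,\ldots,c_s$ such that
\[|\phi_l(z_l)-c_l|>\delta\quad\text{for all }l,\qquad|\phi_l(z_j)-c_l|\le\omega\quad\text{for all }j\ne l\,.\]
A star \emph{of $f$} is a star formed either by functions $f(\cdot,v)$ or by functions $f(u,\cdot)$. For $\epsilon>0$, the \emph{star number} $S(\epsilon)$ is the least integer $S\ge2$ such that $f$ has no $(\delta,\delta/S)$-star of size $S$ with $\delta\ge\epsilon$. It is nonincreasing in $\epsilon$. Here are some examples.
\begin{itemize}
\item \emph{Linear models.} If $f(u,v)=\langle u,v\rangle$ on $\R^d$, then $S(\epsilon)\le d+2$. Indeed, for a star as above, the matrix $(\phi_l(z_j)-c_l)$ is strictly diagonally dominant and has rank at most $d+1$.
\item \emph{Generalized linear models.} If $f(u,v)=\varphi(\langle u,v\rangle)$ with $1/\kappa\le\varphi'\le1$, then $S(\epsilon)=O(\kappa d)$. Subtract one point of the star from $d+1$ others, and apply the same argument to the inner products.
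\item \emph{Small eluder dimension.} If the classes $\{f(u,\cdot)\}$ and $\{f(\cdot,v)\}$ have $(\epsilon/2)$-eluder dimension~\cite{RVR} at most $d$, then $S(\epsilon)\le\max\{16,d+2\}$. For $S\ge16$ and $l<S$, the points $z_l,z_S$ show that $\phi_l$ is $(\delta/2)$-independent of its predecessors.
\item \emph{Monotone models.} If $U$ and $V$ are totally ordered and $f$ is monotone in each argument, then $S(\epsilon)\le3$. This is because $z_1\le z_2\le z_3$ places $\phi_2(z_2)$ between $\phi_2(z_1)$ and $\phi_2(z_3)$.
\end{itemize}

\subsection*{Technical Lemmas from Other Sources}
The first lemma is the sampling lemma of Clarkson~\cite{Clarkson} and G\"artner and Welzl~\cite{GW}, in our language.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $\mathcal F$ be a finite family of functions in which no $s+1$ members, with repetitions allowed, form a $(\delta,\omega)$-star. Let $(\phi_0,c_0),\ldots,(\phi_q,c_q)$ be i.i.d.\ pairs, each either in $\mathcal F\times\R$ or equal to the blank pair $(0,0)$. Then with probability at most $s/(q+1)$ there is a $z$ with $|\phi_0(z)-c_0|>\delta$ and $|\phi_j(z)-c_j|\le\omega$ for all $j\ne0$.
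\end{lemma}
\begin{proof}
Call an index extreme if the event holds with that index in the role of $0$. The extreme indices are not blank and form a star, so there are at most $s$ of them. All $q+1$ indices are equally likely to be extreme.
\end{proof}

The next lemma applies to protocols by treating each pair $(p,i)$ as an arm.

\begin{lemma}[Divergence decomposition and Pinsker's inequality~\cite{BanditBook}]\label{lem:kl}
Let $P$ and $P'$ be the laws of a protocol's history, up to a bounded stopping time, under standard Gaussian noise and means $\mu$ and $\mu'$. Then $\KL(P,P')=\frac12\sum_{p,i}\E_P[N_{p,i}](\mu_{p,i}-\mu'_{p,i})^2$. Moreover, every statistic $Z\in[0,1]$ satisfies $\E_{P'}[Z]\le\E_P[Z]+\sqrt{\KL(P,P')/2}$.
\end{lemma}

In \emph{generalized sorting}, we must find a hidden total order on the $n$ vertices of a known graph by comparing only adjacent vertices. Consecutive vertices in the order are promised to be adjacent.

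\begin{lemma}[Lu, Ren, Sun, and Zhang~\cite{LRSZ}]\label{lem:predictions}
Given a predicted orientation of the edges, $w$ of which are wrong, a randomized algorithm solves generalized sorting with $O(n\log n+w)$ comparisons with high probability.
\end{lemma}

\section{Searching in Parallel}\label{sec:search}

All of our upper bounds reduce to the following \emph{search problem}. An \emph{entry} is a pair $(p,i)$ with $i\in A_p$; we call $p$ its row and $i$ its column. Each entry has a known function $g_{p,i}:U\times V\to\R$ and a hidden value $X_{p,i}=g_{p,i}(u_p,v_i)$. Probing the entry reveals an \emph{answer} $a_{p,i}$, fixed in advance, with $|a_{p,i}-X_{p,i}|\le\rho_0$. In one \emph{step}, every row may probe one of its entries.

An entry is a \emph{hit} if $a_{p,i}\ge1$ and a \emph{target} if $a_{p,i}\ge3$. A row is \emph{served} once it has probed a hit. We wish to serve nearly all rows that contain targets.

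Fix an integer $s\ge1$ and precisions with $\rho_3=1/2$ and $0\le4\rho_{j-1}\le\rho_j$ for $j=1,2,3$. The problem is \emph{$s$-tame} if for each $j=1,2,3$, no $(\rho_j,4\rho_{j-1})$-star of size $s+1$ is formed by functions $g_{p,i}(\cdot,v)$ with a common $p$, or by functions $g_{p,i}(u,\cdot)$ with a common $i$.

\begin{theorem}\label{thm:search}
For every $s$-tame search problem and every $\Lambda\ge1$, there is a randomized algorithm that takes $O(\Lambda s^2h^2\log^9(2nk))$ steps, after which the expected number of targets in unserved rows is at most $k/\Lambda$.
\end{theorem}

Each row will keep a list of at most $D$ columns, and we will repeatedly halve $D$. If each row probes $L$ random entries of its list, we see only about an $L/D$ fraction of the targets. This is far too little to learn where the targets are. We will show, however, that lists of half the size that retain most targets can be described with roughly $k/D$ bits. The few targets that we see are enough to learn such a description.

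\subsection*{Containers}
Fix a set $J$ of columns, a set $G$ of entries in those columns, and a \emph{prediction} $Y_{p,i}\in\R$ for each entry of $G$. An entry of $G$ is a \emph{surprise} if $|a_{p,i}-Y_{p,i}|>3\rho_1$. Let $e_i$ be the number of surprises in column $i$. Fix also $\alpha>0$, an integer $q$, and integers $0\le q_i\le q$ for $i\in J$.

A \emph{fingerprint} is a sequence $F=((p_1,w_1),\ldots,(p_q,w_q))$ in $[n]\times U$, which we think of as a guess at the contexts of $q$ rows. It determines the following sets, where $(p,i)$ ranges over $G$ in the last two lines.
\begin{align*}
V_i&=\{v\in V:|g_{p_j,i}(w_j,v)-Y_{p_j,i}|\le4\rho_1\text{ for all }j\le q_i\text{ with }(p_j,i)\in G\}\,,\\
O_p(u)&=\{i:|g_{p,i}(u,v)-Y_{p,i}|>\rho_2\text{ for some }v\in V_i\}\,,\\
C_p(F)&=\{i:|g_{p,i}(u,v)-Y_{p,i}|>\rho_3\text{ for some }v\in V_i\text{ and some }u\text{ with }|O_p(u)|\le\alpha\}\,.
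\end{align*}
Thus $V_i$ holds the features of arm $i$ that fit the predictions for the guessed rows, and $O_p(u)$ holds the predictions that would remain in doubt if row $p$ had context $u$. The \emph{container} $C_p(F)$ can be computed without any hidden information. We say that $F$ \emph{covers} $(p,i)$ if $i\in C_p(F)$.

\begin{lemma}[Containers]\label{lem:container}
In an $s$-tame problem, the following hold.
\begin{enumerate}
\item[(a)] $|C_p(F)|\le3s\alpha$ for every row $p$ and fingerprint $F$.
\item[(b)] Let $M\subseteq G$ be a nonempty set of entries with $|a_{p,i}-Y_{p,i}|\ge1$, at most one in each row. Then some fingerprint covers all entries of $M$ except at most
\begin{equation}\label{eq:uncovered}
\frac{s|M|}{\alpha}\sum_{i\in J}\frac1{q_i+1}+\frac1{|M|}\sum_{(p,i)\in M}q_ie_i\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $i\in C_p(F)$, choose witnesses $u^i$ and $v^i\in V_i$. Since $i\in O_p(u^i)$, the container is empty unless $\alpha\ge1$. Join distinct $i,l\in C_p(F)$ by an edge if $l\in O_p(u^i)$ or $i\in O_p(u^l)$. This graph has average degree at most $2\alpha$, so by Tur\'an's theorem it has an independent set of size at least $|C_p(F)|/(2\alpha+1)$. For distinct $i,l$ in that set,
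\[|g_{p,l}(u^i,v^l)-Y_{p,l}|\le\rho_2\qquad\text{and}\qquad|g_{p,l}(u^l,v^l)-Y_{p,l}|>\rho_3\,.\]
So the functions $g_{p,l}(\cdot,v^l)$ form a $(\rho_3,\rho_2)$-star, and $|C_p(F)|\le s(2\alpha+1)\le3s\alpha$.

(b) Draw $p_0,p_1,\ldots,p_q$ independently and uniformly from the rows of $M$. Let $F$ list $p_1,\ldots,p_q$ with their true contexts. Every $(p,i)\in M$ has $|X_{p,i}-Y_{p,i}|\ge1-\rho_0>\rho_3$, so it is covered unless $|O_p(u_p)|>\alpha$ or $v_i\notin V_i$.

For a column $i$, apply Lemma~\ref{lem:sampling} to the pairs $(g_{p_j,i}(u_{p_j},\cdot),Y_{p_j,i})$ for $0\le j\le q_i$, using a blank when $(p_j,i)\notin G$. It gives $\Pr(i\in O_{p_0}(u_{p_0}))\le s/(q_i+1)$. By Markov's inequality, the expected number of rows of $M$ with $|O_p(u_p)|>\alpha$ is at most the first term of~\eqref{eq:uncovered}.

If $v_i\notin V_i$, then $|X_{p_j,i}-Y_{p_j,i}|>4\rho_1$ for some $j\le q_i$, so $(p_j,i)$ is a surprise. This has probability at most $q_ie_i/|M|$. Summing over $M$ gives the second term. Some $F$ does at least as well as the expectation.
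\end{proof}

\subsection*{Halving the Lists}
Let $\gamma\in(0,1]$ and $L=\lceil7000\,\Lambda s^2h^2/\gamma^3\rceil$. The procedure \textsc{Halve} receives a set $J$ of $m$ columns and lists $I_p\subseteq A_p\cap J$ of size at most $D$, where $D$ is an integer with $L<D\le2m$. It uses four \emph{batches}. In a batch, each row pads its list with blanks to length $D$, makes $L$ independent uniform draws from it, and probes the entries drawn. Set
\[\theta=\frac LD,\qquad\beta=\frac\gamma{12},\qquad\alpha=\frac{\beta D}{12s},\qquad q=\left\lceil\frac{12smh}{\gamma\alpha}\right\rceil\le\frac{1730\,s^2mh}{\gamma^2D}\,.\]

\begin{enumerate}
\item \emph{Fit the rows.} Run a batch, and then empty the lists of all served rows. For each \emph{candidate} $\mathbf v'\in V^J$ and each unserved row $p$, let $U_p$ be the set of contexts $u$ with $|g_{p,i}(u,v'_i)-a_{p,i}|\le\rho_0$ for every $i$ that $p$ just drew. If $U_p$ is nonempty, take its first element $\hat u$ in a fixed order, and predict $Y_{p,i}=g_{p,i}(\hat u,v'_i)$. An entry of the list is \emph{safe} if $Y_{p,i}\le2$ and $|g_{p,i}(u,v'_i)-Y_{p,i}|\le2\rho_1$ for all $u\in U_p$. The candidate is \emph{admissible} if every unserved row has $U_p\neq\emptyset$ and at most $D/4$ unsafe entries in its list.

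\item \emph{Choose a candidate.} Run a batch. Choose an admissible candidate for which no safe entry drawn in this batch is a surprise. If there is none, return empty lists. Otherwise, let $G$ and $Y$ be its safe entries and its predictions.

\item \emph{Measure the columns.} Run a batch. Let $x_i$ be the number of its draws that land on surprises in column $i$, and set $q_i=\lfloor q/(1+x_i)\rfloor$. The containers are now defined.

\item \emph{Learn a container.} Run a batch, give every fingerprint weight $1$, and process the rows in order. For row $p$, first let $K_p$ be the set of columns $i$ such that the fingerprints covering $(p,i)$ hold at least a $\beta$ fraction of the total weight. Then multiply the weight of each $F$ by one plus the number of $p$'s draws in this batch that land on targets in $C_p(F)\setminus K_p$.
\end{enumerate}
The new list of row $p$ consists of $K_p$ and its unsafe entries. By Lemma~\ref{lem:container}(a), $|K_p|\le3s\alpha/\beta=D/4$, so the new list has size at most $D/2$.

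\begin{lemma}\label{lem:halve}
Let $\Gamma$ be the set of targets in the input lists, and fix a set of marked entries in $\Gamma$, at most one in each row. Say that a marked entry is lost if its row remains unserved and it is not in the new list. Then the expected number of lost entries is at most $\gamma(|\Gamma|+m/\Lambda)$.
\end{lemma}

\begin{proof}
\emph{A candidate is chosen.} Consider the true features. For them, $u_p\in U_p$. Hence every safe entry has $|a_{p,i}-Y_{p,i}|\le\rho_0+2\rho_1$ and is not a surprise. It remains to check admissibility.

Given some draws of row $p$, call $i\in I_p$ \emph{loose} if some $u$ has $|g_{p,i}(u,v_i)-X_{p,i}|>\rho_1$ while $|g_{p,l}(u,v_l)-X_{p,l}|\le4\rho_0$ for all drawn $l$. If $i$ is not loose after the first batch, then $g_{p,i}(u,v_i)$ is within $\rho_1$ of $X_{p,i}$ for every $u\in U_p$. Such an entry can be unsafe only if $Y_{p,i}>2$, in which case it is a hit.

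By Lemma~\ref{lem:sampling}, $16s$ draws leave at most $D/16$ loose entries in expectation, and so more than $D/8$ with probability at most $1/2$. More draws only shrink the set of loose entries, so after $L$ draws this probability is at most $2^{-\lfloor L/(16s)\rfloor}$. A row whose list has more than $D/8$ hits stays unserved with probability at most $(7/8)^L$. Thus no candidate is chosen with probability at most
\[n\left(2^{-\lfloor L/(16s)\rfloor}+(7/8)^L\right)\le\gamma/2\,,\]
and this event contributes at most $\gamma|\Gamma|/2$ to the expected loss. All counts below are taken to be zero on this event.

\emph{There are few surprises.} After the first batch, each of the at most $e^{mh}$ admissible candidates has a fixed set of surprises. The second batch misses a fixed set $Z$ of listed entries with probability at most $e^{-\theta|Z|}$. So the chosen candidate satisfies $\Pr(\theta\sum_ie_i>mh+x)\le e^{-x}$ for all $x\ge0$, and
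\begin{equation}\label{eq:occam}
\E\Big[\theta\sum_{i\in J}e_i\Big]\le mh+1\le2mh\,.
\end{equation}

\emph{A good fingerprint exists.} Let $M$ be the set of marked entries in $G$. Only these can be lost, so assume that $M$ is nonempty. They have $a_{p,i}-Y_{p,i}\ge1$. Let $F^*$ be a fingerprint that covers as many of them as possible. Given the first two batches, $x_i$ is binomial with $Le_i$ trials and success probability $1/D$. Hence $\E[x_i]=\theta e_i$ and $\E[1/(1+x_i)]\le D/(Le_i+1)$, which give
\[\E\left[\frac1{q_i+1}\right]\le\frac{1+\theta e_i}{q}\qquad\text{and}\qquad\E[q_ie_i]\le\frac q\theta\,.\]
By Lemma~\ref{lem:container}(b) and~\eqref{eq:occam}, the expected number of entries of $M$ not covered by $F^*$ is at most
\[\frac{s|\Gamma|}{\alpha}\cdot\frac{3mh}q+\frac q\theta\le\frac{\gamma|\Gamma|}4+\frac q\theta\,.\]

\emph{The weights learn it.} Condition on the first three batches, which determine $F^*$. Let $M'$ be the set of $(p,i)\in M$ with $i\in C_p(F^*)\setminus K_p$, and let $Z'$ be the number of entries of $M'$ that are drawn in the fourth batch. The set $K_p$ depends only on the draws of earlier rows, and row $p$ draws a given entry with probability $1-(1-1/D)^L\ge\theta/2$. Therefore $\E[Z']\ge\theta\,\E|M'|/2$.

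The final weight of $F^*$ is at least $2^{Z'}$. The total weight starts at $(n|U|)^q\le e^{qh}$. If $Q_p$ of row $p$'s draws land on targets, then by the definition of $K_p$, its update multiplies the total weight by at most $1+\beta Q_p$. Thus $Z'\ln2\le qh+\beta\sum_pQ_p$. Since $\E[\sum_pQ_p]\le\theta|\Gamma|$, we obtain
\[\E|M'|\le\frac{3qh}\theta+3\beta|\Gamma|=\frac{3qh}\theta+\frac{\gamma|\Gamma|}4\,.\]

The three contributions sum to at most $\gamma|\Gamma|+4qh/\theta$, and $4qh/\theta\le\gamma m/\Lambda$ by the choice of $L$.
\end{proof}

\subsection*{From Halving to Searching}
The loss in Lemma~\ref{lem:halve} grows with the number of targets, which may far exceed the number of rows that have one. We correct for this by subsampling the columns.

\begin{proof}[Proof of Theorem~\ref{thm:search}]
If $\Lambda>k$, probe every entry. Otherwise it suffices to prove the bound $2k/\Lambda$ and then double $\Lambda$. Let $\ell=\lfloor\log_2k\rfloor+1$ and $\gamma=1/(8\ell^2)$.

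The algorithm consists of $\lceil8\ell\ln(n\Lambda)\rceil$ \emph{runs}. A run chooses $j\in\{0,\ldots,\ell-1\}$ uniformly and puts each column in $J$ independently with probability $2^{-j}$. Each unserved row starts with the list $A_p\cap J$, the other rows start with empty lists, and $D$ is the least power of two with $D\ge|J|$. While $D>L$, we call \textsc{Halve} and halve $D$. Finally, every row probes its whole list. A run makes at most $\ell$ calls and takes at most $(4\ell+1)L$ steps, which gives the stated number of steps.

Condition on the past at the start of a run. Let $\Phi$ be the number of targets in unserved rows, and let $n_j$ be the number of unserved rows whose number of targets lies in $[2^j,2^{j+1})$. Then $\sum_j2^jn_j\ge\Phi/2$. Given $j$, each of these $n_j$ rows has a target in $J$ with probability at least $1/2$. In that case, mark one such target.

A marked row is served in this run unless its marked entry is lost in some call. The initial lists contain $2^{-j}\Phi$ targets in expectation, $\E|J|=2^{-j}k$, and lists only shrink. By Lemma~\ref{lem:halve}, at most $\ell\gamma2^{-j}(\Phi+k/\Lambda)$ marked entries are lost in expectation. Serving a marked row decreases $\Phi$ by at least $2^j$. Averaging over $j$, the expected decrease is at least
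\[\frac1\ell\sum_j\frac{2^jn_j}2-\ell\gamma\left(\Phi+\frac k\Lambda\right)\ge\frac1{8\ell}\left(\Phi-\frac k\Lambda\right)\,.\]
So the value $\Phi'$ after the run satisfies $\E[\Phi'-k/\Lambda]\le(1-\frac1{8\ell})\E[\Phi-k/\Lambda]$. Initially $\Phi\le nk$, and hence at the end $\E[\Phi]\le2k/\Lambda$.
\end{proof}

\section{Sharing Exploration with Hidden Contexts}\label{sec:regret}

We now turn searching into low regret. Each player keeps a default arm and a lower bound on its mean. The protocol proceeds in phases of decreasing scale $\eta$, and in each phase the players search for arms that beat their lower bounds by about $\eta$. Measuring a bad arm to accuracy $\eta$ would be too expensive, so we measure each arm only to an accuracy proportional to how bad it is.

The three precisions of Section~\ref{sec:search} require the star number at three scales. Given $\epsilon$, let
\[\epsilon_3=\frac\epsilon4,\qquad\epsilon_{j-1}=\frac{\epsilon_j}{32S(\epsilon_j)}\quad(j=3,2,1),\qquad S_*=S(\epsilon_1)\,.\]

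\begin{theorem}\label{thm:regret}
Fix a model, a horizon $T\ge2$, and $\epsilon\in[1/T,1]$. There is a $W=\tO(S_*^8h^2)$ such that for every $B\ge\sqrt{WT}$, some protocol satisfies
\[\sum_{p\in P}R_p^T=\tO\left(|P|(B+\epsilon T)+\frac{WkT}B\right)\]
for all contexts, features, menus, and offsets, and all sets $P$ of players.
\end{theorem}

\begin{proof}
We may assume $B\le T$. Each player starts with an arbitrary default arm and the \emph{level} $y_p=-3$. There is one phase for each $\eta=\frac14(23/24)^r$, $r=0,1,\ldots$, with $\eta\ge\max\{\epsilon,B/T\}$, so there are $O(\log T)$ phases. After the last phase, everyone pulls her default arm. The protocol is cut off after round $T$.

\emph{The search problem of a phase.} Define
\[\sigma_p(x)=\eta+|x-y_p|,\qquad\psi_p(x)=\sgn(x-y_p)\ln\frac{\sigma_p(x)}\eta,\qquad g_{p,i}(u,v)=\psi_p(f(u,v)+b_{p,i})\,.\]
Since $\psi_p'=1/\sigma_p$ and $\sigma_p=\eta e^{|\psi_p|}$, for $0\le\delta\le1/2$ we have
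\begin{align}
|x-x'|\le\delta\sigma_p(x)&\implies|\psi_p(x)-\psi_p(x')|\le2\delta\,,\label{eq:forward}\\
|\psi_p(x)-\psi_p(x')|\le\delta&\implies|x-x'|\le2\delta\sigma_p(x)\,.\label{eq:back}
\end{align}
Let $\rho_j=2\epsilon_j/\epsilon$, so that $1/\rho_0=O(S_*^3)$. We claim that the problem is $s$-tame for $s=S_*\lceil\log_2(24/\epsilon)\rceil$.

Consider a $(\rho_j,4\rho_{j-1})$-star of either kind, of size at least two. For its $l$th function, coming from row $p$, let $x_l=\psi_p^{-1}(c_l)$ and $\sigma^l=\sigma_p(x_l)$. Levels will stay in $[-3,3]$, and $c_l$ is within $1/2$ of a value of that function, so $\eta\le\sigma^l<12$. Take the indices for which $\sigma^l$ lies in one dyadic range $[\sigma,2\sigma)$ with $\sigma\ge\eta$. By~\eqref{eq:forward} and~\eqref{eq:back}, they give a $(\delta,\omega)$-star of $f$, with centers $x_l$ minus the offsets, where
\[\delta=\frac{\rho_j\sigma}2\ge\epsilon_j\qquad\text{and}\qquad\omega=16\rho_{j-1}\sigma=\frac\delta{S(\epsilon_j)}\,.\]
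So each range has fewer than $S(\epsilon_j)\le S_*$ indices, which proves the claim.

\emph{Probes.} Let $\lambda=5\ln(2nkT)$. To probe $(p,i)$, player $p$ pulls arm $i$ until her number $N$ of new samples and their mean $\hat\mu$ satisfy
\[\sqrt{2\lambda/N}\le\rho_0\,\sigma_p(\hat\mu)/4\,.\]
The answer is $a_{p,i}=\psi_p(\hat\mu)$, and it is reused if the entry is probed again in this phase. A probe takes at most $N_\eta=\lceil32\lambda/(\rho_0\eta)^2\rceil$ rounds. Every step is given $N_\eta$ rounds, and idle players pull their default arms.

The phase runs the algorithm of Theorem~\ref{thm:search} with $\Lambda=B\eta/W\ge B^2/(WT)\ge1$, padded to a fixed number of steps. Here $W=Cs^2h^2\lambda\rho_0^{-2}\log^9(2nk)$ for a large constant $C$, so the phase lasts at most $W\Lambda/\eta^2=B/\eta\le T$ rounds. In particular $N_\eta\le T$, so $T^{-1/2}\le\rho_0\eta/4$. At the end of the phase, each served player makes one of the hits she probed her default arm and raises her level to $\min\{y_p+\eta,3\}$.

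\emph{Accuracy.} Imagine that $T$ rewards for every entry are drawn at the start of the phase. They determine all answers, independently of the search algorithm's randomness. Call the phase \emph{accurate} if for every entry and every $N\le T$, the mean of the first $N$ rewards is within $\sqrt{2\lambda/N}$ of $\mu_{p,i}$. This fails with probability at most $2nkTe^{-\lambda}$, so inaccurate phases contribute $O(1)$ to the total regret. We now consider accurate phases.

By~\eqref{eq:forward}, each answer is within $\rho_0$ of both $\psi_p(\mu_{p,i})$ and $X_{p,i}$, even with a model error of $T^{-1/2}$. So Theorem~\ref{thm:search} applies. A hit has $\psi_p(\mu_{p,i})\ge\ln2$, that is, $\mu_{p,i}\ge y_p+\eta$. Hence the default arm always has mean at least $y_p$. Since $\ln24>3+\rho_0$, every entry with $\mu_{p,i}\ge y_p+23\eta$ is a target.

\emph{Regret.} A pull of arm $i$ costs player $p$ at most $(y_p-\mu_{p,i})_++(\mu_p^*-y_p)$. The first term is zero for default arms. A probe stops once $\sqrt{2\lambda/N}\le\rho_0\sigma_p(\mu_{p,i})/8$, if not earlier, so the first term sums to $O(\lambda/(\rho_0^2\eta))$ over a probe. Over a phase it therefore sums to $O(W\Lambda/\eta)=O(B)$ for every player.

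For the second term, call $p$ \emph{on track} if $\mu_p^*-y_p\le24\eta$ has held at the start of every phase so far. Initially everyone is on track. While $p$ is on track, the second term sums to at most $24B$ per phase. If she is served or has no target, then $\mu_p^*-y_p\le23\eta$ after the phase, so she stays on track. If this happens in every phase, the rounds after the last phase cost her at most $24\max\{\epsilon T,B\}$.

By Theorem~\ref{thm:search}, at most $k/\Lambda$ players fall off track in phase $\eta$, in expectation. Levels never decrease, so each of them pays at most $24\eta T$ for the second term from then on. The expected total is at most $24\eta Tk/\Lambda=24WkT/B$. Summing over the phases completes the proof.
\end{proof}

\begin{corollary}\label{cor:sqrt}
If $S(\epsilon)\le S$ for all $\epsilon$, then some protocol has average regret $\tO\big(S^4h\sqrt{T(1+k/n)}\big)$. If $S(\epsilon)\le A\epsilon^{-a}$ for all $\epsilon\le1$, then some protocol has average regret $\tO\big(A^{c'}hT^{1-c}\sqrt{1+k/n}\big)$, where $c,c'>0$ and the implied constant depend only on $a$.
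\end{corollary}
\begin{proof}
Take $P=[n]$ and $B=\sqrt{WT(1+k/n)}$. In the first case, let $\epsilon=1/T$. In the second, $S_*$ is bounded by a polynomial in $A/\epsilon$, and we let $\epsilon=T^{-c}$ for a small $c$.
\end{proof}

For example, in the linear model of~\cite{JKL} with contexts in the unit ball, nets give $h=\tO(d)$. The average regret is then $\tO\big(d^5\sqrt{T(1+k/n)}\big)$, with no assumption on how the hidden contexts are arranged.

\section{Lower Bounds on the Burden}\label{sec:lower}

\subsection*{Stars Prevent Sharing}
A star whose exceptional entries are all disappointments need not cause regret. We therefore consider \emph{symmetric} models, in which for every $u\in U$ there is a $\bar u\in U$ with $f(\bar u,\cdot)=-f(u,\cdot)$. There are two \emph{one-sided} problems: in one the protocol is told all the features, and in the other it is told all the contexts.

\begin{theorem}\label{thm:lower}
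Let $f$ be symmetric, let $\epsilon\in(0,1]$, and suppose that $k=\big\lfloor(S(\epsilon)-1)/(2\log_2(8/\epsilon))\big\rfloor$ exceeds a sufficiently large absolute constant. Then there are $\Delta\in[\epsilon,3]$, a horizon $T=\Theta(k/\Delta^2)$, and offsets with the following property. For $n=k$ players with full menus, in at least one of the one-sided problems, every protocol has worst-case average regret $\Omega(\Delta T)=\Omega(\sqrt{kT})$.
\end{theorem}

\begin{proof}
There is a $(\delta,\delta/S')$-star of $f$ of size $S'=S(\epsilon)-1$ with $\delta\ge\epsilon$. Since $\delta(1-1/S')<2$, its centers lie in $[-2,2]$. Group its indices by the sign and the dyadic size of $\phi_l(z_l)-c_l$, and keep $k$ indices from the largest group. After replacing contexts by their opposites if necessary, we have some $\Delta\in[\epsilon,3]$ with
\[\Delta<\phi_l(z_l)-c_l\le2\Delta\qquad\text{and}\qquad|\phi_l(z_j)-c_l|\le\Delta/k\quad(j\ne l)\,.\]
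Let $c_0=10^{-4}$ and $T=\lfloor c_0k/\Delta^2\rfloor$.

Suppose first that $\phi_l=f(\cdot,v^l)$. Give arm $l$ the feature $v^l$ and the offset $-c_l$, and draw the contexts independently and uniformly from $z_1,\ldots,z_k$. Fix a player $p$ and the other players' contexts. Let $P_j$ be the law of the history when $u_p=z_j$, and let $P_0$ be its law when all of $p$'s means are zero. By Lemma~\ref{lem:kl},
\[\frac1k\sum_j\KL(P_0,P_j)\le\frac{2\Delta^2T}k+\frac{\Delta^2T}{2k^2}\le3c_0\,.\]
The same lemma and Jensen's inequality give $\frac1k\sum_j\E_{P_j}[N_{p,j}]\le T(1/k+\sqrt{3c_0/2})\le T/2$. Each pull of an arm other than $j$ costs at least $\Delta/2$, so $p$'s expected regret is at least $\Delta T/4$.

Now suppose that $\phi_l=f(u^l,\cdot)$. Give player $l$ the context $u^l$ and the offset $-c_l$, and draw the features independently and uniformly from $z_1,\ldots,z_k$. Say that player $j$ \emph{owns} the arms with feature $z_j$. Fix an arm $i$ and the other arms' features. Order the pulls within each round, and stop the history at the $8T$th pull of arm $i$ if there is one. Let $P_j$ be its law when $v_i=z_j$, and let $P_0$ be its law when arm $i$ has mean zero for everyone. The stopped counts satisfy $\sum_jN_{j,i}\le8T$ and $N_{j,i}\le T$. Hence $\frac1k\sum_j\KL(P_0,P_j)\le20c_0$, and
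\[\frac1k\sum_j\E_{P_j}[N_{j,i}]\le\frac{8T}k+T\sqrt{10c_0}\le\frac T8\,.\]
At most $k/8$ arms are pulled $8T$ times, and the owner of such an arm pulls it at most $T$ more times. So in expectation at most $kT/4$ pulls are made by owners. In expectation at least $k/2$ players own an arm, and each of them loses at least $\Delta/2$ whenever she pulls an arm that she does not own. The expected total regret is at least $\Delta kT/8$.
\end{proof}

Thus, for symmetric models, the best coefficient of $\sqrt T$ is determined by the star number, up to a polynomial and a factor of $\tO(h)$. This can be stated without mentioning stars.

\begin{corollary}\label{cor:equiv}
Let $f$ be symmetric and $A\ge1$. Suppose that both one-sided problems admit average regret at most $A\sqrt T$, for all $n=k$, all $T$, and all offsets. Then with both sides hidden, some protocol has average regret $\tO\big(A^8h\sqrt{T(1+k/n)}\big)$. If the one-sided bound is instead $AT^{1-a}$ with $a>0$, then the second conclusion of Corollary~\ref{cor:sqrt} holds.
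\end{corollary}
\begin{proof}
In the first case, we may assume $A\le T$. Theorem~\ref{thm:lower} gives $S(\epsilon)=O(A^2\log(2/\epsilon))$, so $S_*=\tO(A^2)$ for $\epsilon=1/T$, and Theorem~\ref{thm:regret} applies. In the second case, the horizon in Theorem~\ref{thm:lower} satisfies $\epsilon T=O(AT^{1-a})$ and $k=O(T)$. So $S(\epsilon)$ is polynomial in $A/\epsilon$, and Corollary~\ref{cor:sqrt} applies.
\end{proof}

\subsection*{The Burden on Minorities}
In Theorem~\ref{thm:regret}, everyone pays about $B$, and a further total of about $kT/B$ may fall on a few players. No protocol avoids this unfairness.

\begin{theorem}\label{thm:minority}
Consider the linear model on the unit ball of $\R^2$, with $k\ge3$, full menus, and zero offsets. Suppose that a protocol has average regret at most $B$ whenever all players have the same context. Then for every $m\le n$, there is an instance in which some $m$ players have total regret $\Omega(\min\{mT,kT/B\})$.
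\end{theorem}
\begin{proof}
Let $\eta=\min\{1/2,(k-1)/(16mB)\}$. Give every player the context $(1,0)$, give arm $1$ the feature $(\eta,\eta)$, and give the other arms the feature $(0,0)$. The set $P$ of the $m$ players with least regret has total regret at most $mB$. So for some arm $i\ne1$, the number $N$ of pulls of $i$ by $P$ satisfies
\[\E[N]\le\min\left\{\frac{mB}{\eta(k-1)},\frac{mT}2\right\}\,.\]
Now change the contexts in $P$ to $(0,1)$ and the feature of arm $i$ to $(0,2\eta)$. This changes only the means of arm $i$ for the players in $P$. By Lemma~\ref{lem:kl}, the divergence is $2\eta^2\E[N]\le1/8$, so in the new instance $\E[N]\le3mT/4$. Every other pull by $P$ costs at least $\eta$, for a total of at least $\eta mT/4$.
\end{proof}

Taking $m=n$ shows that the term $\sqrt{kT/n}$ in Corollary~\ref{cor:sqrt} is also necessary whenever it is at most $T$.

\section{Reconstructing Preferences and Sorting}\label{sec:sorting}

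Finally, suppose that a probe of $(p,i)$ returns the \emph{label} $f(u_p,v_i)$ exactly, and that we want to learn all the labels on a given set $G$ of entries. Here we count the total number of probes. Occam's razor shows that about $\Lambda(n+k)h$ random probes predict all but $|G|/\Lambda$ labels. Adaptive probes reduce the number of errors to $k/\Lambda$, however dense $G$ is.

\begin{theorem}\label{thm:reconstruct}
Suppose that $f$ has no $(0,0)$-star of size greater than $s$, where $s\ge1$. For every $G\subseteq[n]\times[k]$ and $\Lambda\ge1$, there is a randomized algorithm that makes $O(\Lambda s^2h^3(n+k)\log^{11}(2nk))$ probes in expectation, all in $G$, and outputs labels for $G$ with at most $k/\Lambda$ errors in expectation.
\end{theorem}

\begin{proof}
We first show how to correct a prediction that has $w$ errors on some subset of $G$. Use that subset to define the menus. For each entry, let $g_{p,i}$ be $f$ followed by an injection of the labels into $\{0,3,6,\ldots\}$ that sends the predicted label to $0$. This search problem is $s$-tame with $\rho_0=\rho_1=\rho_2=0$, and its hits and its targets are exactly the errors.

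Let $\ell=\lfloor\log_2k\rfloor+1$, and run Theorem~\ref{thm:search} with $\ell\Lambda$ in place of $\Lambda$. Discard the unserved rows. Each served row corrects one error that it found, removes that entry, and splits the rest of its menu evenly between two new rows with the same hidden context. Discard rows with empty menus, and repeat. There are never more than $nk$ rows, so $h$ at most doubles. After $\ell$ repetitions no rows remain. The uncorrected errors are the targets in discarded rows, and there are at most $k/\Lambda$ of them in expectation. Each split corrects a different error, so at most $n+2w$ rows ever appear. The number of probes is therefore
\begin{equation}\label{eq:correct}
O\big((n+w)\Lambda s^2h^2\log^{10}(2nk)\big)\,.
\end{equation}

Now let $r=\lceil\log_2(nk)\rceil$ and $G_r=G$, and form $G_{j-1}$ by keeping each entry of $G_j$ independently with probability $1/2$. Probe all of $G_0$, which has expected size at most $1$. Suppose inductively that we have labels on $G_{j-1}$ with $w'$ errors, where $\E[w']\le k/\Lambda$. Choose contexts and features that disagree with as few of these labels as possible, and use them to predict $G_j$. This prediction has at most $2w'$ errors on $G_{j-1}$.

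Condition on $G_j$. For a fixed choice of contexts and features with error set $Z\subseteq G_j$,
\[\E\exp\left(|Z|/4-|Z\cap G_{j-1}|\right)=\left(e^{1/4}\cdot\frac{1+e^{-1}}2\right)^{|Z|}\le1\,.\]
There are at most $e^{(n+k)h}$ choices, so by Jensen's inequality the maximum of $|Z|/4-|Z\cap G_{j-1}|$ over all of them has expectation at most $(n+k)h$. Hence our prediction has at most $4(n+k)h+8k$ errors on $G_j$ in expectation. Correcting it as above restores the induction hypothesis. Summing~\eqref{eq:correct} over $j$ gives the theorem.
\end{proof}

\begin{corollary}\label{cor:sorting}
Generalized sorting on any graph with $n$ vertices can be solved with $O(n\log^{14}n)$ comparisons in expectation.
\end{corollary}
\begin{proof}
Make each vertex both a row and a column, and let $G$ be the set of ordered adjacent pairs. Let the context and the feature of a vertex be its rank, and let $f(u,v)$ be $1$ if $u<v$ and $0$ otherwise. Then a probe is a comparison, $h=O(\log n)$, and $s=2$ because $f$ is monotone. Theorem~\ref{thm:reconstruct} with $\Lambda=1$ uses $O(n\log^{14}n)$ comparisons and leaves at most $n$ wrong labels, both in expectation. Orient the edges by the total order that agrees best with these labels. This at most doubles the number of errors, and Lemma~\ref{lem:predictions} then finds the true order.

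By Markov's inequality, this procedure succeeds within $O(n\log^{14}n)$ comparisons with constant probability. Its output can be checked with $n-1$ comparisons, so we restart it whenever it exceeds that budget or fails the check.
\end{proof}

\section{Conclusion}
Hidden contexts rule out free riding with constant regret, but they do not stop a population from sharing the burden of exploration. Sharing is possible for every concisely described preference model without large stars, and for symmetric models with offsets that condition is also necessary. Several questions remain. Can the containers be learned in polynomial time, at least for linear models or for sorting? The exponent of $S$ in the optimal regret lies between $1/2$ and $4$, and we do not know its value, nor the exact criterion for models that are not symmetric. Finally, our protocol learns from the rare players who stumble on a good arm. It would be valuable to know how much sharing survives when some players conceal such discoveries or invent them.

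\end{document}
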